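# A Short Proof that Selecting a Justifiably Fair Tree Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data is often sampled from a tree over the attributes of a private database, chosen to retain as much mutual information as possible. To make the data fair, the PreFair system of Pujol, Gilad and Machanavajjhala requires every path from a protected attribute to an outcome to contain an admissible attribute. Their main theorem states that selecting the best such tree is NP-hard, even without privacy. In this work, we give a short, self-contained proof. Our reduction from 3-SAT represents each clause by a single node and works with an unweighted graph. The weights come from an explicit database with a linear number of rows. The proof uses one admissible attribute, and a variant shows that one outcome attribute is also enough.

## 1 Introduction

A leading way to release data under differential privacy is to select a tree of 2-way marginals, measure them with noise, and sample from the resulting model [6]. If privacy is set aside and every tree is allowed, the best choice is a maximum spanning tree for the pairwise mutual information, and it can be found in polynomial time [1].

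However, that tree may let a protected attribute, such as sex, influence an outcome, such as income. Building on justifiable fairness [9], Pujol et al. [8] allow only trees in which such influence passes through an admissible attribute, such as education. They call the resulting problem FDPSynth, and its NP-hardness is what motivates their exponential and greedy algorithms.

Their argument simulates a formula by weighted OR gates. It uses an eight-node gadget for each clause, three edge weights, and an analysis of the heaviest subtrees of each gadget. A separate lemma addresses whether these weights can arise from data.

*In this paper, we show that no gates are needed: a spanning tree must give each node at least one neighbor, and this requirement is already a disjunction.*

**Example 1.** Let $C_1=x_1\vee x_2\vee x_3$ and $C_2=\neg x_1\vee\neg x_2\vee x_3$. Start from a star whose center is admissible and whose leaves are the six literals. Each clause $C_j$ has a protected node $p_j$, which must attach to one of its literals. Each variable $x_i$ has an outcome node $o_i$, which must attach to $x_i$ or $\neg x_i$. The tree is fair exactly when no literal receives nodes of both kinds. One fair choice is the following.

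| Literal | $x_1$ | $\neg x_1$ | $x_2$ | $\neg x_2$ | $x_3$ | $\neg x_3$ |
|---|---|---|---|---|---|---|
| Attached node | $p_1$ | $o_1$ | $o_2$ | $p_2$ | $o_3$ | none |

Setting the literals that hold outcome nodes to false satisfies both clauses.

**Our contributions.**

- We prove the hardness theorem of [8] directly from 3-SAT, with no gadget analysis (Section 3).
- We construct the entire input database, in polynomial time and with an integer threshold. One application of the chain rule gives all of its mutual informations (Lemma 1).
- We show that the problem stays hard with one admissible attribute and one outcome attribute (Section 5).

## 2 Preliminaries

**Data.** A database $D$ is a table of rows over a set $\mathcal A$ of attributes with finite domains. Drawing a row uniformly at random turns each attribute into a random variable. The *weight* of a pair of distinct attributes is their mutual information, $w(u,v)=I(u;v)$. As in [8], logarithms have base 2.

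If a random variable $R$ is a function of $u$ and also a function of $v$, the chain rule gives

$$I(u;v)=I(u,R;v)=I(R;v)+I(u;v\mid R)=H(R)+I(u;v\mid R), \tag{1}$$

where $H$ denotes entropy.

**Fair trees.** Let $P,A,O\subseteq\mathcal A$ be non-empty, pairwise disjoint sets of *protected*, *admissible* and *outcome* attributes. An attribute may belong to none of them.

**Definition 1 (Fair tree [8]).** A tree with node set $\mathcal A$ is *fair* if each of its paths from a node of $P$ to a node of $O$ contains a node of $A$.

In [8], such a tree is called a fair Marginals-MST, and the condition is imposed on the directed paths of every orientation of the tree. The two formulations agree, since every path is directed in some orientation.

**3-SAT.** A formula $\varphi$ has variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$, where $n,m\ge1$ and each clause has between one and three literals. Deciding whether some assignment makes a literal true in every clause is NP-complete [3]. This is the only hardness result we use.

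## 3 Problem Definition and Intractability

We first recall the decision problem, which has no privacy requirement.

**Definition 2 (Decision version of FDPSynth [8]).** The input is a database $D$ with its weights $w$, the sets $P,A,O$, and a number $k\in\mathbb N$. The question is whether some fair tree $T$ on $\mathcal A$ satisfies $\sum_{uv\in E(T)}w(u,v)\ge k$.

All weights in our instances are positive, so it does not matter whether pairs of weight zero may serve as edges.

**Proposition 1.** *Deciding FDPSynth is NP-hard, even when $|A|=1$.*

*Proof.* Given a 3-SAT formula $\varphi$, let $q$ be the least power of two with $q\ge 4n+3m$.

**Graph construction.** The unweighted graph $G_\varphi$ has a node for each of the $2n$ literals, together with:

1. an admissible node $a$, adjacent to every literal;
2. an outcome node $o_i$ for each variable, adjacent to $x_i$ and $\neg x_i$;
3. a protected node $p_j$ for each clause, adjacent to the literals of $C_j$;
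4. $q-3n-m$ padding leaves adjacent to $a$, which serve only to make $k$ an integer.

Literals and padding leaves lie outside $P\cup A\cup O$. The graph has $q+1$ nodes and at most $(4n+3m)+q\le 2q$ edges.

**Proof of equivalence.** We claim that $\varphi$ is satisfiable if and only if $G_\varphi$ has a fair spanning tree.

($\Rightarrow$) Fix a satisfying assignment. Take all edges at $a$, attach each $o_i$ to whichever of $x_i,\neg x_i$ is false, and attach each $p_j$ to one true literal of $C_j$. This is a spanning tree. When it is rooted at $a$, protected nodes lie below true literals and outcome nodes lie below false ones. Hence every path between the two kinds passes through $a$.

($\Leftarrow$) Let $T$ be a fair spanning tree of $G_\varphi$. For each $i$, pick one neighbor of $o_i$ in $T$, and make that literal false and its negation true. Each $p_j$ has a neighbor $\ell$ in $T$, which is a literal of $C_j$. If $\ell$ were false, then $T$ would contain a path $p_j,\ell,o_i$ with no admissible node. So $\ell$ is true and $C_j$ is satisfied.

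**From the graph to a database.** Let $D$ be the database that Lemma 1 below builds from $G_\varphi$, and let

$$k=q\log(2q)+1,$$

which is an integer. The instance is computable in polynomial time. Every tree on the attributes has $q$ edges. If $t$ of them belong to $G_\varphi$, then by the lemma its weight is $q\log(2q)+t/q$. This reaches $k$ exactly when $t=q$, that is, when the tree is a spanning tree of $G_\varphi$. Therefore, a fair tree of weight at least $k$ exists if and only if $\varphi$ is satisfiable. ∎

It remains to write down the database.

**Lemma 1.** *Let $q$ be a positive integer and let $G=(V,E)$ be a simple graph with $|E|\le 2q$. In time polynomial in $q$ and $|V|$, one can build a database with attribute set $V$ and $8q$ rows such that, for all distinct $u,v\in V$,*

$$w(u,v)=\begin{cases}\log(2q)+1/q & \text{if } uv\in E,\\ \log(2q) & \text{otherwise.}\end{cases}$$

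*Proof.* Give the edges distinct labels from $\{1,\dots,2q\}$. Create one row for each pair $(r,b)\in\{1,\dots,2q\}\times\{0,1,2,3\}$. In this row, attribute $v$ has the value $(r,b)$ if $v$ is an endpoint of an edge labeled $r$, and the value $(r,0)$ otherwise.

Let $R$ be the index $r$ of a random row. Every attribute determines $R$, and $H(R)=\log(2q)$. Now condition on $R=r$. If $uv$ is the edge labeled $r$, then $u$ and $v$ are equal and uniform on four values, so their mutual information is $2$. Otherwise, at least one of them is constant, so it is $0$. Averaging over $r$, we find that $I(u;v\mid R)$ equals $2/(2q)=1/q$ if $uv\in E$, and $0$ if not. Equation (1) completes the proof. ∎

## 4 Related Work

We review the earlier proof and the sources of the ideas used above. *The only previous argument for the hardness of FDPSynth that we know of is the one in [8].*

**Fair and private data generation.** The hardness statement is Proposition 4 of Pujol et al. [8]. Their reduction also starts from 3-SAT and reads truth values from the tree edges at literal nodes. It has $8m+3n$ nodes, weights 1, 2 and 3, and threshold $22m+2n$.

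Besides being shorter, our proof avoids two gaps in the arXiv version of that argument. First, the edge set built there from a satisfying assignment has seven edges inside each clause gadget, three connecting edges per clause, and one edge per variable. These $10m+n$ edges contain a cycle whenever $m\ge n$. Second, the database lemma there is stated for a single gadget, and no polynomial bound is given on the size of a database for the whole graph.

More recently, Ghahramanpour and Milani [2] enforced the same separation condition within a private version of Kruskal's algorithm. Their focus is empirical performance.

**Disjoint connected subgraphs.** Van 't Hof, Paulusma and Woeginger [10] study whether two sets of terminals can be placed in disjoint connected subgraphs. They show that this is NP-complete on split graphs, and also when one set has two elements. Our graph uses a device familiar from that problem, in which terminals of two kinds compete for their neighbors. The variant in Section 5 adapts their idea of routing a path through the false literals, which also appears in [4, Lemma 4].

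**Encoding graphs in data.** To prove that learning path models is hard, Meek [7] builds a data set whose pairwise scores take one value on the edges of a given graph and a smaller value on the non-edges. He uses a block of rows for each pair of nodes, in which all other attributes are constant. Lemma 1 follows this block design. Our change is to write the block index into every entry. This enlarges the domains, but it reduces the analysis to Equation (1). It also makes the weights rational when $q$ is a power of two, which lets us meet the requirement $k\in\mathbb N$.

## 5 Extensions

**A single outcome.** Pujol et al. allow several outcome attributes, and their reduction uses one per clause. Justifiable fairness was originally defined for a single outcome [9], and each experiment in [8] has just one. That case is already hard.

**Proposition 2.** *Deciding FDPSynth is NP-hard even when $|A|=|O|=1$.*

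Only the graph changes. The proof is in Appendix A.

## 6 Conclusion

We have shown that the hardness of FDPSynth follows from two observations. Every node of a spanning tree needs a neighbor, and in a fair tree a protected node and an outcome node can share a neighbor only if it is admissible. A table with four rows per edge label then turns the unweighted graph problem into one about the mutual information of a database.

## A Proofs for Section 5

*Proof of Proposition 2.* Given $\varphi$, take the $2n$ literal nodes, an outcome node $o$, an admissible node $a$, and protected nodes $p_0,p_1,\dots,p_m$.

**Graph construction.** Form the layers

$$\{o\},\ \{x_1,\neg x_1\},\ \dots,\ \{x_n,\neg x_n\},\ \{a\},$$

and add all edges between consecutive layers. Join $p_0$ to $a$ and to every literal. For $j\ge1$, join $p_j$ to the literals of $C_j$.

Let $q$ be the least power of two that is at least the number of edges. The graph is connected, so it has at most $q+1$ nodes. Add padding leaves at $a$ until there are exactly $q+1$ nodes. There are then at most $2q$ edges. As in Section 3, Lemma 1 with $k=q\log(2q)+1$ gives a yes-instance exactly when this graph has a fair spanning tree.

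**Proof of equivalence.** ($\Rightarrow$) Given a satisfying assignment, take the path from $o$ to $a$ through the $n$ false literals. Attach $p_0$ and the padding leaves to $a$, the true literals to $p_0$, and each $p_j$ with $j\ge1$ to one true literal of $C_j$. This is a spanning tree. Once $a$ is deleted, the component of $o$ contains only $o$ and the false literals, so the tree is fair.

($\Leftarrow$) Let $T$ be a fair spanning tree, and let $Q$ be its path from $o$ to $a$. No protected node lies on $Q$ or is adjacent in $T$ to a literal on $Q$, since it would then be joined to $o$ by a path avoiding $a$. Padding leaves cannot lie on $Q$ either. Hence $Q$ stays within the layers, and so it meets each of them.

For each $i$, pick a literal of $Q$ in $\{x_i,\neg x_i\}$, and make it false and its negation true. Each $p_j$ with $j\ge1$ has a neighbor in $T$. That neighbor is a literal of $C_j$ outside $Q$, and is therefore true. Thus $\varphi$ is satisfied. ∎
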